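# A Short Proof That Feasibility of Stochastic *p*-Robust Location Problems Is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of facilities is $p$-robust if its cost in every scenario is at most $1+p$ times the optimal cost for that scenario. Snyder and Daskin proved that, with two or more scenarios and the scenario optima given as input, it is NP-complete to decide whether the $P$-median problem has a $p$-robust solution. We give a simpler proof. Starting from an instance of the dominating set problem, we add one node per scenario and join it to every other node. One counting inequality then determines the scenario optima and proves both directions of the reduction. All demands and nonzero distances are 1 or 2, so the problem is in fact strongly NP-complete. Short variants cover every fixed rational $p\ge 0$ (with costs that need not be metric) and the fixed-charge location problem (with $p$ part of the input).

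## 1. Introduction

Facilities must often be sited before demands and costs are known. When the uncertainty is described by scenarios, a planner may insist that the chosen sites be nearly optimal in each of them. Snyder and Daskin [11] add this requirement to the expected-cost versions of the $P$-median problem (PMP) and the uncapacitated fixed-charge location problem (UFLP). They call the resulting models the $p$-SPMP and the $p$-SUFLP. Their main theorem [11, Proposition 2] is that deciding whether the $p$-SPMP has any feasible solution is NP-complete once there are two scenarios.

This does not follow merely from the NP-hardness of the PMP. The optimal cost of each scenario is part of the input, and with one scenario the answer is always yes. A reduction must therefore produce scenarios whose optima it can compute, but which are hard to satisfy together. Snyder and Daskin do so by encoding the two inequalities of a knapsack problem in two scenarios.

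Here we use a different mechanism. We take a graph and add *hubs*, nodes adjacent to all other nodes, one for each scenario. Each scenario penalizes the opening of its own hub. A single scenario is easy, because it can use some other hub. A solution that is optimal in all scenarios can use no hub, so it must dominate the original graph.

The paper has three contributions. First, it proves the theorem with one inequality and its equality cases, for all $|S|\ge2$ at once. Second, the same proof gives strong NP-completeness, even when only the demands are uncertain. Third, two variants treat a prescribed value of $p$ under general costs, and the $p$-SUFLP, whose NP-completeness is asserted in [11] with the proof omitted. The main proof uses neither variant.

Section 2 reviews earlier work and states the one result on which the proofs rely. Section 3 contains the main proof and the first variant. Section 4 treats the $p$-SUFLP, and Section 5 concludes.

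## 2. Preliminaries and Literature Review

The only earlier proof of the theorem that we know is that of Snyder and Daskin; our description and numbering follow their 2004 report [11]. They represent each knapsack item by a pair of nodes and use infinite costs to force one facility into each pair. They perturb the demands by $\epsilon$ to keep the scenario optima positive, and rescale one scenario so that a common $p$ expresses both knapsack inequalities. Each inequality is then recovered by its own chain of implications. The choice of one node per pair is closely related to robust representatives selection, which Dolgui and Kovalev [3] show to be NP-hard, but pseudo-polynomially solvable, for a fixed number of scenarios. Numerical reductions of this kind, usually from the partition problem, are standard for two-scenario problems [1,9]. Starting from partition would shorten the arithmetic in [11], but it would retain the argument that forces one facility per pair, and it would still give only weak NP-hardness.

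Related results appear in the clustering literature. Chakrabarty, Conroy, and Sarkar [2, Theorem 3] show by a short reduction from three-dimensional matching that it is NP-hard to decide whether some set of centers has cost zero in three given metrics. Their scenario optima are zero, and the corresponding question for two metrics is polynomially solvable. Ganesh, Maggs, and Panigrahi [5] derive hardness results for regret from set cover, in a model where every subset of customers is a scenario.

Our proof borrows two ideas. The link between medians and dominating sets is due to Kariv and Hakimi [7]. Planting a known solution in a hard instance is a familiar device in complexity theory; see [10] for an early example. What we add is the arrangement of the planted solutions, in which each scenario excludes one hub and is solved by another.

The bound on relative regret originates with Kouvelis, Kurawarwala, and Gutiérrez [8], and its name with [11]. Let $z_s(F)$ be the cost of a solution $F$ in scenario $s\in S$, and let $z_s^*=\min_F z_s(F)$.

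**Definition 1.** *For $p\ge0$, a solution $F$ is* $p$-robust *if*

$$z_s(F)\le(1+p)z_s^*\qquad\forall s\in S. \tag{1}$$

A set $F$ of nodes *dominates* a graph if every node outside $F$ has a neighbor in $F$. We use the following classical fact [6, problem GT2].

> **Dominating set.** Given a graph $G=(V,E)$ and an integer $k$ with $1\le k\le|V|$, it is NP-complete to decide whether $G$ has a dominating set of at most $k$ nodes.

A superset of a dominating set is dominating, so "at most $k$" and "exactly $k$" pose the same question.

## 3. The *p*-SPMP

### 3.1. Notation

We use the notation of [11]. All numerical data are nonnegative rationals.

*Sets*

- $I$: customers
- $J$: candidate sites
- $S$: scenarios

*Parameters*

- $h_{is}$: demand at $i$ in scenario $s$
- $d_{ijs}$: unit cost of serving $i$ from $j$ in scenario $s$
- $q_s$: probability of scenario $s$
- $P$: number of sites to open
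- $p$: bound on the relative regret
- $z_s^*$: optimal PMP cost in scenario $s$, supplied as input

### 3.2. Formulation

A solution opens a set $F\subseteq J$ of exactly $P$ sites and then, separately in each scenario, assigns every customer to an open site. Assigning a customer to a cheapest open site never increases a scenario's cost. The assignment variables of [11] can therefore be eliminated by writing

$$z_s(F)=\sum_{i\in I}h_{is}\min_{j\in F}d_{ijs}.$$

The $p$-SPMP minimizes $\sum_{s}q_sz_s(F)$ subject to $|F|=P$ and (1). Its *feasibility problem* asks whether any $F$ satisfies these constraints. The probabilities do not affect the answer, so we take $q_s=1/|S|$ throughout.

As in [11], an algorithm is given the values $z_s^*$ and is not asked to verify them. Each reduction below supplies their true values, which are positive.

### 3.3. Complexity

The first sentence of the next proposition is the theorem of Snyder and Daskin.

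**Proposition 1.** *For every fixed $|S|\ge2$, feasibility of the $p$-SPMP is NP-complete. It remains so when $p=0$, all demands are 1 or 2, and the costs in every scenario are the distances in one unweighted graph of diameter at most 2 with node set $I=J$.*

*Proof.* The problem is in NP, since (1) can be checked for a given $F$ in polynomial time.

Let $(G,k)$ be a dominating set instance. Form a graph $H$ by adding to $G$ a new node $s$, called a hub, for each $s\in S$, and joining each hub to every other node. Let $I=J=V\cup S$ and $n=|I|$, and let $d_{ijs}$ be the distance from $i$ to $j$ in $H$. Set $P=k$, $p=0$, and

$$h_{is}=\begin{cases}1,&\text{if } i=s,\\ 2,&\text{otherwise.}\end{cases}$$

If $F$ is any set of $k$ nodes, then each of the $n-k$ nodes outside $F$ is at distance at least 1 from $F$. Hence

$$z_s(F)\ \ge\ \sum_{i\notin F}h_{is}\ \ge\ 2(n-k)-1. \tag{2}$$

The first inequality is tight exactly when $F$ dominates $H$. The second is tight exactly when $s\notin F$.

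Since $|S|\ge2$, we can make both tight by opening a hub other than $s$ together with any $k-1$ nodes of $V$. Thus $z_s^*=2(n-k)-1>0$ for every $s$, and the whole instance is computable in polynomial time.

It follows that $F$ is $0$-robust if and only if it dominates $H$ and contains no hub. Every node of $V$ is adjacent to all hubs, so these sets are precisely the $k$-node dominating sets of $G$. □

All numbers in the construction are polynomially bounded, so the problem is strongly NP-complete. The choice $p=0$ is only a convenience. The costs are integers and $z_s^*<2n$, so every $p\in[0,1/(2n)]$ gives the same feasible sets.

If the costs need not be metric, $p$ can be prescribed arbitrarily. For this we use $k$ copies of the customers, with a hub for each copy in each scenario.

**Proposition 2.** *For every fixed $|S|\ge2$ and every fixed rational $p\ge0$, feasibility of the $p$-SPMP with unit demands and general scenario-dependent costs is strongly NP-complete.*

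*Proof.* Membership in NP is as before. Given $(G,k)$, let $K=\{1,\dots,k\}$, $I=V\times K$, $J=V\cup(S\times K)$, and $P=k$. In scenario $s$, customer $(v,t)$ is served at cost 1 by $v$, by any neighbor of $v$ in $G$, and by the hub $(s,t)$. All other costs are $2+p|I|$. Opening $\{s\}\times K$ shows that $z_s^*=|I|$. All these numbers are polynomially bounded.

One assignment at the higher cost raises a scenario's total to at least $(1+p)|I|+1$. So $F$ is $p$-robust exactly when it serves every customer at cost 1 in every scenario. A $k$-node dominating set of $G$ does this.

Conversely, let $F$ be $p$-robust. There are more than $k$ hubs, so some hub $(s,t)$ is closed. In scenario $s$, each customer $(v,t)$ must then be served by $v$ or by a neighbor of $v$. Hence $F\cap V$, which has at most $k$ nodes, dominates $G$. □

## 4. The *p*-SUFLP

### 4.1. Formulation

In the $p$-SUFLP, any nonempty set $F\subseteq J$ may be opened, and site $j$ carries a fixed cost $f_j$. The scenario costs become

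$$z_s(F)=\sum_{j\in F}f_j+\sum_{i\in I}h_{is}\min_{j\in F}d_{ijs}.$$

Their minima $z_s^*$ are again given, and the feasibility problem asks whether some $F$ satisfies (1).

### 4.2. Complexity

We use the graph $H$ again. This time the regret bound limits the number of facilities.

**Proposition 3.** *For every fixed $|S|\ge2$, feasibility of the $p$-SUFLP, with $p$ part of the input, is strongly NP-complete.*

*Proof.* Membership in NP is as before. Given $(G,k)$, define $H$, $I$, $J$, and $d$ as in the proof of Proposition 1. For $v\in V$, set $f_v=2$ and $h_{vs}=1$. For a hub $t$, set $f_t=k+2$, $h_{tt}=1$, and $h_{ts}=k+2$ for $s\ne t$.

For nonempty $F$, let $u(F)$ be the number of nodes of $V$ that are neither in $F$ nor adjacent to it in $H$. In scenario $s$, charge each open node its fixed cost and each closed node its transportation cost:

- A node of $V$ pays 2 if it is open or counted by $u(F)$, and 1 otherwise.
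- A hub other than $s$ pays $k+2$ whether open or closed.
- Hub $s$ pays $k+2$ if open and 1 if closed.

With $L=|V|+(|S|-1)(k+2)+1$, this gives

$$z_s(F)=L+|F\cap V|+u(F)+(k+1)\,|F\cap\{s\}|. \tag{3}$$

Opening just one hub other than $s$ shows that $z_s^*=L$. Set $p=k/L$. All numerators and denominators in the data are polynomially bounded.

By (3), $F$ is $p$-robust if and only if $F\subseteq V$ and $|F|+u(F)\le k$. Every dominating set of $G$ with at most $k$ nodes meets these conditions. Conversely, if $F$ meets them, then adding the $u(F)$ undominated nodes to $F$ gives such a dominating set. □

## 5. Conclusions

We proved that feasibility of the $p$-SPMP is NP-complete for two or more scenarios by adding one hub per scenario to a graph and reading off the equality cases of (2). The hard instances have very little uncertainty: any two scenarios differ by moving one unit of demand between adjacent nodes, and each has an explicit optimal solution.

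The knapsack reduction of [11] still gives information that ours does not, since it shows weak NP-hardness on networks whose components have only two nodes. Also, Proposition 2 uses costs that need not be metric. We have not addressed strong NP-completeness when the costs are metric and $p$ is a fixed positive constant.
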